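# Settling the Account: Convergence of Sequential Fairness Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Correcting a score for one sensitive attribute can undo a correction made for another. The natural response is to correct again, and we prove that this process always settles. For any finite number of categorical attributes and any square-integrable score, cyclic Wasserstein barycentric correction converges almost surely and in $L^2$ to a score that satisfies demographic parity for every attribute. No independence, density or overlap assumption is needed. Parity is not obtained by collapsing the score: an atomless score has an atomless limit, with the same ranking inside every intersectional group, and the limiting variance obeys a sharp entropy bound. For two attributes, the largest disparity over all decision thresholds is $O(1/n)$ after $n$ corrections, uniformly over scores. This rate is optimal even for independent binary attributes. The proofs use the mutual information between ranks and sensitive profiles, a finite budget that controls all future movement of the ranks.

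## 1. Introduction

Scores used in lending, hiring and insurance are often required to be fair with respect to several protected characteristics. For a single characteristic, demographic parity (DP) has a standard solution: move each group's scores to the Wasserstein barycenter of the group distributions, preserving ranks within the group [3, 12]. Fernandes Machado, Jamotton and Charpentier [5] show that this correction has *cross-attribute externalities*. It can increase the disparity of another attribute, and successive corrections can push one disparity in opposite directions. Suppose that a practitioner corrects for sex, then for race, then for age, and then finds that sex needs correcting again. Does this process ever settle, and is anything left of the score if it does?

A single correction for the joint profile avoids the question, but it solves a different problem. It needs a score distribution for each of exponentially many intersections, and it imposes a stronger constraint than parity for each attribute. Sequential correction uses only one-attribute distributions. Its difficulty is that each step is a projection onto a nonconvex set in an infinite-dimensional space. The squared step sizes are summable, but this does not stop the scores from drifting forever or from shrinking to a constant while their ranking stays unfair. The second failure does occur for Gaussian attributes.

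We show that neither failure is possible for categorical attributes. The ranks evolve independently of the score values, and each correction spends part of a finite information budget. The main step is to bound the probability that an individual ever again crosses a given rank threshold in terms of the part of the budget that is still to be spent.

### 1.1 Related Work

The closest work is the sequential mechanism of Hu, Ratz and Charpentier [10], implemented in EquiPy [4]. Those papers state that one pass through the attributes gives the joint barycenter, in any order. For the marginal corrections defined there, this does not hold in general. The interaction example of [5] already shows that joint disparity can survive. Section 4 shows that, even for independent attributes, the order matters and no fixed number of passes guarantees marginal parity. We know of no earlier convergence theorem for the repeated procedure.

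Products of orthogonal projections onto linear subspaces converge in cyclic order [8], and more generally under bounded gaps [17]. These results cover corrections of group means. For nonconvex sets, convergence theorems require regularity assumptions [13], and convergence can fail [1]. Olshen and Rajaratnam [14] study a related iteration, which standardizes the row and column means and variances of a finite array.

Our information identity adapts the entropy decrement used in projection pursuit, Gaussianization and iterative distribution transfer [2, 11, 15]. Those methods aim at a prescribed law. Here infinitely many joint laws are fixed points, and we need convergence of each individual's score, which the decrement alone does not give. We also borrow conformal decomposition [16], its use in proximity bounds for separable convex problems [9], and a penalized maximum over clusters in the style of Graf [7].

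This paper establishes three results:

- **Convergence.** For any finite number of categorical attributes, sequential correction converges almost surely and in $L^2$ to a score that is fair for each of them (Theorem 3.1).
- **No collapse.** The limit preserves rankings within intersectional groups and satisfies a sharp variance bound (Theorem 3.3).
- **Optimal rate.** For two attributes, the worst-case threshold disparity after $n$ steps has order $1/n$ (Theorem 4.1).

Section 2 defines the procedure and its information budget. Section 3 treats convergence and the limit, and Section 4 treats two attributes. All proofs are in the Appendix.

## 2. Sequential Wasserstein Correction for Multiple Sensitive Attributes

### 2.1 Disparity Indices

Let $Z$ be a real score with $\mathbb E Z^2<\infty$. Let $D=(D_1,\dots,D_m)$ be a vector of categorical attributes, and let $\mathcal D$ be the finite set of profiles with positive probability. Attribute $j$ partitions $\mathcal D$ into a family $\mathcal G_j$ of *groups*. Write $p_G=\mathbb P(D\in G)$, and let $p_*$ be the smallest group probability over all attributes.

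If $Q_G$ is the quantile function of $Z$ given $D\in G$, the barycentric index [5, 12] is
$$
\mathcal U_j(Z)=\sum_{G\in\mathcal G_j}p_G\int_0^1(Q_G-\bar Q_j)^2,\qquad \bar Q_j=\sum_{G\in\mathcal G_j}p_GQ_G .
$$
We also use the largest disparity in acceptance rates over all thresholds,
$$
\mathcal K_j(Z)=\max_{G\in\mathcal G_j}\ \sup_z\big|\mathbb P(Z\le z\mid D\in G)-\mathbb P(Z\le z)\big| .
$$
Both indices vanish exactly when $Z$ is independent of $D_j$. Only the first can be made small by shrinking the score.

### 2.2 The Correction Sequence

A *schedule* is a sequence $j_0,j_1,\dots$ of attribute indices. It has *gap at most $M$* if every $M$ consecutive terms contain every attribute. Cyclic order has gap $m$. Choosing a new order for each pass gives gap at most $2m-1$.

Write $Z_0=Z=q_0(R_0)$, where $q_0$ is the quantile function of $Z$ and $R_0$ is uniform on $(0,1)$. If $Z$ has atoms, $R_0$ breaks ties at random. Put $F_{n,G}(x)=\mathbb P(R_n\le x\mid D\in G)$, let $F_{n,G}^{-1}$ be its quantile function, and define
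$$
\begin{gathered}
R_{n+1}=F_{n,G}(R_n)\quad\text{on }\{D\in G\},\ G\in\mathcal G_{j_n},\\
q_{n+1}=\sum_{G\in\mathcal G_{j_n}}p_G\;q_n\circ F_{n,G}^{-1},\qquad Z_{n+1}=q_{n+1}(R_{n+1}).
\end{gathered}\tag{1}
$$
By induction, $F_{n,G}$ is $1/p_G$-Lipschitz, and $R_{n+1}$ is uniform and independent of $D_{j_n}$. The score $Z_{n+1}$ is the full barycentric correction of $Z_n$ for $D_{j_n}$, with any ties broken by the previous rank.

We track
$$
K_n=\max_j\mathcal K_j(R_n).
$$
This bounds $\max_j\mathcal K_j(Z_n)$. The two are equal if $Z$ is atomless, since every $q_n$ is then strictly increasing.

### 2.3 What a Vanishing Wasserstein Index Can Conceal

For $G\in\mathcal G_{j_n}$ we have $R_n=F_{n,G}^{-1}(R_{n+1})$ almost surely on $\{D\in G\}$. Hence
$$
Z_{n+1}=\mathbb E[Z_n\mid R_{n+1}],\qquad \operatorname{Var}Z_{n+1}=\operatorname{Var}Z_n-\mathcal U_{j_n}(Z_n).\tag{2}
$$
It follows that $\mathcal U_{j_n}(Z_n)\to0$, but this says little about decisions.

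**A Gaussian cycle.** Take the model of [5] with standard Gaussian attributes of correlation $\rho\in(0,1)$, and let $Z_0=D_2-\rho D_1$. In this model a correction subtracts the linear regression on its target. Correcting for $D_2$ and then for $D_1$ gives
$$
Z_1=-\rho(D_1-\rho D_2),\qquad Z_2=\rho^2Z_0 .
$$
Both Wasserstein indices tend to zero geometrically. However, the ranks have period two, the threshold disparity passes back and forth undiminished, and the score collapses to zero. Our results therefore do not extend to general continuous attributes.

### 2.4 An Information Budget

Let $I$ denote mutual information and $H$ Shannon entropy, with natural logarithms. Put $i_n=I(D_{j_n};R_n)$.

**Proposition 2.1 (Information budget).** *For every schedule,*
$$
I(D;R_{n+1})=I(D;R_n)-i_n,\qquad\text{so}\qquad \sum_{n\ge0}i_n\le I(D;R_0)\le H(D).
$$
*If the schedule has gap at most $M$, then for every $n$,*
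$$
\sum_{k\ge n}K_k^2\le\frac{M^2}{2p_*}\sum_{k\ge n}i_k .\tag{3}
$$
See Appendix A.1 for the proof.

**A stopping guarantee.** In cyclic order, at most $m^2H(D)/(2p_*\varepsilon^2)$ iterates have $K_n>\varepsilon$. Since $H(D)\le m\log(1/p_*)$, this bound is polynomial in the number of attributes and does not involve the probabilities of their intersections.

## 3. Convergence for Any Number of Attributes

From now on, $c$ and $C$ denote positive constants that depend only on the law of $D$ and on $M$. They may change from line to line and never depend on the score.

### 3.1 Sequential Correction Settles

**Theorem 3.1 (Convergence).** *Let $Z$ be square-integrable, and let the schedule have gap at most $M$.*

1. *For every $n$,*
$$
\mathbb E\Big[\sup_{k,l\ge n}|R_k-R_l|\Big]\le C\Big(K_n+\sum_{k\ge n}i_k\Big).\tag{4}
$$
*In particular, $R_n$ converges almost surely to a limit $R_\infty$.*
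2. *The scores $Z_n$ converge almost surely and in $L^2$ to a limit $Z_\infty$.*
3. *For every $j$, both $R_\infty$ and $Z_\infty$ are independent of $D_j$.*

See Appendix A.3 for the proof.

**Unobserved attributes.** Convergence in $L^2$ implies $W_2$ convergence of the conditional score laws for any other categorical attribute, observed or not. The cumulative externality on that attribute therefore converges too, although it need not be zero.

**The crossing estimate.** Proposition 2.1 controls only the squares of the steps, while (4) controls their accumulated effect. To state the estimate that connects the two, let $F$ be the uniform distribution function on $(0,1)$, extended to $\mathbb R$. For every group, put $\Delta_{n,G}=F_{n,G}-F$, and define
$$
g_n(u)=\max_{G\in\mathcal G_{j_n}}\ \sup_{x\ne u}\frac{|\Delta_{n,G}(x)-\Delta_{n,G}(u)|}{|x-u|}.
$$
Step $n$ adds $\Delta_{n,G}(R_n)$ to the rank. Thus $g_n(u)$ measures how far that step, seen from $u$, is from a translation of each group.

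**Proposition 3.2 (Few individuals cross a threshold).** *Let the schedule have gap at most $M$. There is $\eta>0$, depending only on the law of $D$, with the following property. Let $u\in(0,1)$, $a\le b$ and $\gamma_k=\max\{g_k(u),K_k\}$. If $\sum_{k=a}^{b-1}\gamma_k\le\eta$, then*
$$
\mathbb P\Big(\min_{a\le k\le b}R_k\le u\le\max_{a\le k\le b}R_k\Big)\le C\Big(K_a+\sum_{k=a}^{b-1}\gamma_k^2\Big).
$$
See Appendix A.2 for the proof.

Adding the step sizes would give a bound of order $\sum\gamma_k$, and some individuals can travel that far. The proof shows that a profile which travels far must be rare near $u$. It removes the profiles one at a time, on decreasing spatial scales.

### 3.2 What the Limit Preserves

**Theorem 3.3 (No collapse).** *In the setting of Theorem 3.1:*

1. *If $Z$ is atomless, so is $Z_\infty$. Two independent individuals with the same profile are almost surely ordered in the same way by $Z$ and by $Z_\infty$.*
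2. *If $Z$ has a density and $\mathsf h(Z\mid D)$ is its conditional differential entropy, then*
$$
\operatorname{Var}Z_\infty\ \ge\ \frac{e^{2\mathsf h(Z\mid D)}}{2\pi e}.\tag{5}
$$

See Appendix A.4 for the proof.

**Interpreting the variance bound.** Suppose that $Z=\mu(D)+\sigma N$, where $N$ is standard Gaussian and independent of $D$. Then (5) gives $\operatorname{Var}Z_\infty\ge\sigma^2$, for any $\mu$ and any dependence among the attributes. Equality holds when the attributes are independent and $\mu$ is additive, since one pass then removes $\mu(D)-\mathbb E\mu(D)$.

## 4. Sharp Results for Two Attributes

### 4.1 The Optimal Rate

**Theorem 4.1 (Sharp rate).** *Let $m=2$ and let the corrections alternate.*

1. *For every score, $(K_n)_{n\ge1}$ is nonincreasing, and for $n\ge1$,*
$$
K_n\le C/n,\qquad \mathbb E(R_n-R_\infty)^2\le C/n .
$$
2. *Let $D_1,D_2$ be independent and uniform on $\{0,1\}$. For every $n\ge1$ there is a uniformly distributed score with $K_n\ge1/(5n)$.*

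See Appendix A.5 for the proof.

In the Gaussian model of [5], independent attributes produce no externality. Part 2 shows that independent categorical attributes can keep undoing each other's corrections for arbitrarily many steps.

### 4.2 The Limit Depends on the Order

Let $Z$ be uniform on $(0,1)$, and assign the profiles $00,01,11,10$ to its four successive quarters. The attributes are then independent and balanced.

**Correcting $D_1$ first.** Profiles $00$ and $11$ become uniform on $(1/4,1/2)$, and profiles $01$ and $10$ become uniform on $(1/2,3/4)$. Both marginal disparities vanish, so this is the limit. It is not jointly fair, and $\mathbb E(Z-Z_\infty)^2=4/64$.

**Correcting $D_2$ first.** Profiles $00$ and $01$ become uniform on $(1/8,3/8)$, and the other two on $(5/8,7/8)$. Correcting $D_1$ then makes every profile uniform on $(3/8,5/8)$. This limit is jointly fair, and $\mathbb E(Z-Z_\infty)^2=5/64$.

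Thus the limit need not be the joint barycentric correction, and it need not be the closest marginally fair score.

## 5. Conclusion

Externalities among categorical attributes can delay sequential barycentric correction, but they cannot prevent it from converging. The limit satisfies DP for every corrected attribute and keeps the ranking within every intersection. Our results concern full corrections at the population level, and the constant in (4) grows quickly with the number of profiles. We leave open the case of schedules with unbounded gaps and the optimal rate for three or more attributes.

## A. Proofs

### A.1 Proof of Proposition 2.1

Let $j=j_n$. The chain rule gives $I(D;R)=I(D_j;R)+I(D;R\mid D_j)$ for any $R$. Given $D_j$, the ranks $R_n$ and $R_{n+1}$ determine each other almost surely, so the conditional term is the same for both. Also $I(D_j;R_{n+1})=0$. This proves the identity.

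Put $\delta_n=\mathcal K_{j_n}(R_n)\le K_n$, so that $|R_{n+1}-R_n|\le\delta_n$. If two uniform variables differ by at most $t$, their indices $\mathcal K_j$ differ by at most $t$. Applying this to one step, and then to the steps before the next correction of each attribute, gives
$$
K_{n+1}\le2K_n,\qquad K_n\le\sum_{l=n}^{n+M-1}\delta_l .\tag{6}
$$
By Pinsker's inequality,
$$
i_n=\sum_{G\in\mathcal G_{j_n}}p_G\int_0^1F'_{n,G}\log F'_{n,G}\ \ge\ 2p_*\delta_n^2 .\tag{7}
$$
Now (3) follows from (6), (7) and the Cauchy–Schwarz inequality. ∎

### A.2 Proof of Proposition 3.2

For vectors, $|\cdot|$ denotes the maximum norm.

**Lemma A.1.** *Let $B$ be a finite set, $V$ a subspace of $\mathbb R^B$, and $\Pi$ the orthogonal projection onto $V$. There is $\kappa\ge1$ such that, for all $z\in V$, $y\in\mathbb R^B$ and $\varepsilon>0$:*

*(a) if $y_sz_s>0$ whenever $y_s\neq0$, then $|y|\le\kappa|\Pi y|$;*

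*(b) if $y\perp V$ and $y_sz_s>0$ whenever $|z_s|>\varepsilon$, then $|z|\le\kappa\varepsilon$.*

*Proof.* An elementary vector is a nonzero vector of $V$ with minimal support. There are finitely many up to scaling, so the ratio of two nonzero absolute entries of such a vector is at most some $\kappa_0\ge1$. By [16], every $z\in V$ is a sum of at most $|B|$ elementary vectors $v$, each satisfying $v_sz_s>0$ whenever $v_s\ne0$. Take $\kappa=|B|\kappa_0$.

(a) If $y_s\ne0$, choose a summand with $v_s\ne0$. Every term of $\langle y,v\rangle$ is nonnegative, so $|y_s||v_s|\le\langle\Pi y,v\rangle\le\kappa|\Pi y||v_s|$.

(b) If $|z|>\kappa\varepsilon$, some summand has $|v|>\kappa_0\varepsilon$. On its support, $|z_s|\ge|v_s|>\varepsilon$. Hence $\langle y,v\rangle>0$, a contradiction. ∎

**Setup.** For $B\subseteq\mathcal D$, let $V_B\subseteq\mathbb R^B$ be spanned by the restrictions to $B$ of all group indicators. Choose one $\kappa$ that is valid for every $V_B$, and set
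$$
\eta=\big(10\,\kappa\,20^{|\mathcal D|}\big)^{-1}.
$$
Renumber time so that $a=0$ and $b=N$. Put $Y_k=R_k-u$ and $Y^*=\max_{k\le N}|Y_k|$. For $s\in G\in\mathcal G_{j_k}$, put $d_k(s)=d_k(G)=\Delta_{k,G}(u)$. Then
$$
Y_{k+1}=Y_k+d_k(D)+\xi_k,\qquad|\xi_k|\le\gamma_k|Y_k|,\qquad|d_k|\le\gamma_k .\tag{8}
$$
Define
$$
\phi_k=\sum_{l<k}d_l,\qquad\lambda_B=\max_{s\in B,\ k\le N}|\phi_k(s)|,\qquad w_B=20^{|B|}\lambda_B,
$$
with $\lambda_\emptyset=0$. The restrictions of $d_k$ and $\phi_k$ to $B$ lie in $V_B$. Since $\lambda_B\le\eta$, we have $w_B\le1$. Let $\mathcal A(t)$ be the event that the interval $[\min_kY_k,\max_kY_k]$ meets $[-t,t]$.

**Claim.** *There is $L\ge1$, depending only on the law of $D$ and on $M$, with the following property. Suppose that $B\neq\emptyset$ and*
$$
h>K_0+\sum_{k<N}\gamma_k^2,\qquad\mathbb P\big(D\notin B,\ \mathcal A(w_B)\big)\le h.\tag{9}
$$
*Then some $s\in B$ satisfies $\mathbb P(D=s,\ \mathcal A(w_B/20))\le Lh$.*

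The Claim implies the proposition. Indeed, $w_{B\setminus\{s\}}\le w_B/20$, so (9) passes from $(B,h)$ to $(B\setminus\{s\},(L+1)h)$. Start from $B=\mathcal D$ and any $h>K_0+\sum\gamma_k^2$. After all profiles have been removed, we obtain $\mathbb P(\mathcal A(0))\le(L+1)^{|\mathcal D|}h$.

To prove the Claim, suppose that its conclusion fails for some $L\ge1$. We will show that $L\le C$. None of the constants below depends on $L$.

Write $\lambda=\lambda_B$ and $w=w_B$, so that $20\lambda\le w\le20^{|\mathcal D|}\lambda$. On $\{D\in B\}\cap\mathcal A(t)$, equation (8) gives $Y^*\le t+2\lambda+\eta Y^*$, and hence $Y^*\le2t+w/5$. Taking $t=w/20$ shows that
$$
\mathbb P(D=s,\ Y^*\le w/2)>Lh\qquad\text{for every }s\in B.\tag{10}
$$
Since $Y_0$ has density at most one, this implies $0<h<w$. Taking $t=2w$ shows that the event $\Omega=\{D\in B\}\cap\mathcal A(2w)$ satisfies
$$
Y^*\le5w\ \text{ on }\Omega,\qquad\mathbb P(\Omega)\le10w .\tag{11}
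$$

**Step 1: an energy that must become large.** Let
$$
\psi(y)=\frac{\max\{-w,\min\{w,y\}\}}{2w},
$$
and let $\Psi$ be a primitive of $\psi$. For $s\in B$ and $z\in\mathbb R$, define
$$
f_{k,s}(z)=\mathbb E\Big[\mathbf 1_{D=s}\big\{\Psi(Y_k+z)-\Psi(Y_k)-z\,\psi(Y_0)\big\}\Big].
$$
This function is convex and vanishes at zero. Its derivatives are
$$
f_{k,s}'(z)=\mathbb E\big[\mathbf 1_{D=s}\{\psi(Y_k+z)-\psi(Y_0)\}\big],\qquad f''_{k,s}(z)=\frac{\mathbb P(D=s,\ |Y_k+z|\le w)}{2w}.
$$
By (10), $f''_{k,s}\ge Lh/(2w)$ on $[-w/2,w/2]$.

Put $\varepsilon=5\eta w$, so that $\kappa\varepsilon\le\lambda/2$. For $|z|\le w/2$, only $\Omega$ contributes to $f'_{k,s}(z)$. On $\Omega$, (8) and (11) give $|Y_k-\phi_k(D)-Y_0|\le\varepsilon$. Therefore
$$
f'_{k,s}(-\phi_k(s)-\varepsilon)\le0\le f'_{k,s}(-\phi_k(s)+\varepsilon).
$$
Both arguments lie in $(-w/2,w/2)$, where $f'_{k,s}$ is strictly increasing. It follows that
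$$
(z+\phi_k(s))\,f'_{k,s}(z)>0\qquad\text{whenever }|z+\phi_k(s)|>\varepsilon .
$$
In particular, $f_k(z)=\sum_{s\in B}f_{k,s}(z_s)$ is coercive. Let $\zeta_k$ minimize it on $V_B$, so that $\nabla f_k(\zeta_k)\perp V_B$. Lemma A.1(b), applied to this gradient and to $\zeta_k+\phi_k|_B$, gives
$$
\big|\zeta_k+\phi_k|_B\big|\le\lambda/2,\qquad\text{and hence}\qquad|\zeta_k|\le w/10 .
$$

Define the energy $E_k=-f_k(\zeta_k)\ge0$. We have $E_0=0$, because $\nabla f_0(0)=0$. By the definition of $\lambda$, some $k$ has $|\zeta_k|\ge\lambda/2$. Strong convexity on the segment from $\zeta_k$ to $0$ then gives
$$
\max_{k\le N}E_k\ \ge\ \frac{Lh\lambda^2}{16w}\ \ge\ cLhw .\tag{12}
$$
The remaining steps show that $E_k\le Chw$ for every $k\le N$.

**Step 2: the gradient and the corrections.** Put
$$
J_k=\nabla f_k(0),\qquad J_k(G)=\sum_{s\in G\cap B}J_k(s),\qquad r_k=\max_G|J_k(G)|,
$$
where the maximum is over the groups of all attributes. Let $\Pi$ be the projection onto $V_B$. The restricted group indicators span $V_B$, so $|\Pi J_k|\le Cr_k$. By convexity,
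$$
E_k\le-\langle J_k,\zeta_k\rangle\le Cwr_k .\tag{13}
$$
For every group $G$,
$$
\mathbb E\big[\mathbf 1_{D\in G}\{\psi(Y_k)-\psi(Y_0)\}\big]=\frac{p_G}{2w}\int_{u-w}^{u+w}(\Delta_{0,G}-\Delta_{k,G}).
$$
The difference $\psi(Y_k)-\psi(Y_0)$ has absolute value at most one and vanishes off $\mathcal A(w)$. By (9), profiles outside $B$ therefore contribute at most $h$ in absolute value. Also $|\Delta_{0,G}|\le K_0\le h$. Thus
$$
\Big|J_k(G)+\frac{p_G}{2w}\int_{u-w}^{u+w}\Delta_{k,G}\Big|\le2h .
$$
Consequently,
$$
r_k\le K_k+2h,\qquad|J_k(G)+p_Gd_k(G)|\le2h+\gamma_kw\quad\text{for }G\in\mathcal G_{j_k}.\tag{14}
$$

**Step 3: one correction.** Put $e_k=w\gamma_k(\gamma_k+h)$. Then $\sum_{k<N}e_k\le2hw$ and $\gamma_k^2w^2\le e_k$. We show that, for $k<N$,
$$
E_{k+1}\le E_k-c|d_k|^2+Ch^2+Ce_k .\tag{15}
$$
Write $\zeta=\zeta_{k+1}$, $d=d_k|_B$ and $\Gamma_s(y)=\Psi(y+\zeta_s)-\Psi(y)$. By (8),
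$$
f_k(\zeta+d)-f_k(d)-f_{k+1}(\zeta)=\mathbb E\big[\mathbf 1_{D\in B}\{\Gamma_D(Y_{k+1}-\xi_k)-\Gamma_D(Y_{k+1})\}\big].\tag{16}
$$
The function $\Gamma_s$ is constant on each side of $[-1.1w,1.1w]$, and $|d|\le2\lambda\le w/10$. Hence only $\Omega$ contributes to (16). Moreover, $\Gamma_s'$ is $1/(2w)$-Lipschitz and has the sign of $\zeta_s$ wherever it is nonzero. By Taylor's formula and (11), the absolute value of (16) is at most
$$
5\gamma_kw\sum_{s\in B}|y_s|+C\gamma_k^2w^2,\qquad\text{where}\quad y_s=\mathbb E\big[\mathbf 1_{D=s}\Gamma_s'(Y_{k+1})\big].
$$
Now $y=\nabla f_{k+1}(\zeta)-J_{k+1}$, so $\Pi y=-\Pi J_{k+1}$. Lemma A.1(a), (14) and (6) give
$$
|y|\le Cr_{k+1}\le C(\gamma_k+h).
$$
Thus (16) is at most $Ce_k$. Since $\zeta+d\in V_B$, we have $f_k(\zeta+d)\ge-E_k$, and therefore
$$
E_{k+1}\le E_k+f_k(d)+Ce_k .
$$

It remains to bound $f_k(d)$. For $G\in\mathcal G_{j_k}$ and $|z|\le w$, the interval $[u-z-w,u-z+w]$ contains $u$. The definition of $g_k(u)$ gives
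$$
\sum_{s\in G\cap B}f''_{k,s}(z)\le\frac{p_G}{2w}\big[F_{k,G}(u-z+w)-F_{k,G}(u-z-w)\big]\le p_G(1+\gamma_k)\le\tfrac32p_G .
$$
Using (14) and Young's inequality, we obtain
$$
\begin{aligned}
f_k(d)&\le\sum_{G\in\mathcal G_{j_k}}\Big(d_k(G)J_k(G)+\tfrac34p_Gd_k(G)^2\Big)\\
&\le\sum_{G\in\mathcal G_{j_k}}\Big(-\tfrac14p_Gd_k(G)^2+|d_k(G)|(2h+\gamma_kw)\Big)\\
&\le-c|d_k|^2+Ch^2+Ce_k .
\end{aligned}
$$
In the first line, a group disjoint from $B$ only adds a nonnegative term. This proves (15).

**Step 4: every attribute is revisited.** By (8), (11) and the Lipschitz bound on $\psi$,
$$
|J_{k+1}-J_k|\le C(|d_k|+\gamma_kw).
$$
Let $k+M\le N$. Every group belongs to $\mathcal G_{j_l}$ for some $l\in[k,k+M)$. Applying (14) at that time gives
$$
r_k\le2h+C\sum_{l=k}^{k+M-1}(|d_l|+\gamma_lw).
$$
Square this inequality, use (13), and combine the result with (15) summed over the $M$ steps:
$$
E_{k+M}\le E_k-c\,(E_k/w)^2+Ch^2+C\sum_{l=k}^{k+M-1}e_l .
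$$
The negative term outweighs $Ch^2$ once $E_k$ exceeds a constant multiple of $hw$. Since $h^2\le hw$, in all cases
$$
E_{k+M}\le\max\{E_k,\,Chw\}+C\sum_{l=k}^{k+M-1}e_l .
$$
As $E_0=0$ and $\sum e_l\le2hw$, induction gives $E_k\le Chw$ at multiples of $M$. Fewer than $M$ applications of (15) extend this bound to every $k\le N$.

Comparing with (12) gives $L\le C$. Any larger $L$ therefore satisfies the Claim. ∎

### A.3 Proof of Theorem 3.1

**Square summability of the distortions.** For $G\in\mathcal G_{j_n}$ and almost every $x\in(0,1)$,
$$
\Delta_{n,G}'(x)=\frac{\mathbb P(D\in G\mid R_n=x)-p_G}{p_G}.
$$
Apply Pinsker's inequality to the law of $D_{j_n}$ given $R_n=x$, and integrate over $x$. This gives $\int\max_G|\Delta'_{n,G}|^2\le i_n/(2p_*^2)$.

The function $g_n$ is bounded by the uncentered Hardy–Littlewood maximal function of $\max_G|\Delta'_{n,G}|$. The maximal operator is bounded on $L^2(\mathbb R)$ [6], so
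$$
\int_0^1g_n(u)^2\,du\le Ci_n .\tag{17}
$$
Put $\sigma_n(u)=\sum_{k\ge n}\gamma_k^2$, with $\gamma_k$ as in Proposition 3.2. By (3) and (17),
$$
\int_0^1\sigma_n(u)\,du\le C\sum_{k\ge n}i_k .
$$

**Convergence of the ranks.** We claim that, for every $u\in(0,1)$,
$$
\mathbb P\Big(\inf_{k\ge n}R_k<u<\sup_{k\ge n}R_k\Big)\le C\big(K_n+\sigma_n(u)\big).\tag{18}
$$
If $\gamma_k>\eta/4$ for some $k\ge n$, then $\sigma_n(u)>\eta^2/16$ and (18) is immediate.

Otherwise, cut $\{n,n+1,\dots\}$ greedily into consecutive finite blocks $W_1,W_2,\dots$, each with $\gamma$-sum in $[\eta/4,\eta/2]$. If this procedure stops, the remaining tail has $\gamma$-sum at most $\eta/4$. Set $a_0=n$, and let $a_l$ minimize $\gamma$ on $W_l$. For $l\ge1$,
$$
K_{a_l}\le\gamma_{a_l}\le\frac4\eta\sum_{k\in W_l}\gamma_k^2 .
$$
Proposition 3.2 applies between consecutive times $a_l$. If there is a last such time, it also applies to every finite interval starting there, and hence to the whole tail by monotone convergence. These pieces of the trajectory share their endpoints, so a crossing of $u$ occurs within one of them. A union bound proves (18).

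Integrating (18) over $u$ gives (4). By Proposition 2.1, the right side of (4) tends to zero. The supremum on the left is nonincreasing in $n$, so it tends to zero almost surely. Thus $R_n\to R_\infty$ almost surely. Since $K_n\to0$, the limit is uniform conditionally on every group.

**Convergence of the scores.** Let $A_n(v)=\int_v^1q_n$. By (2),
$$
A_{n+1}(v)=\mathbb E\big[Z_n\mathbf 1_{R_{n+1}>v}\big]\le A_n(v),
$$
because the upper tail of $Z_n$ maximizes its integral among events of probability $1-v$. Also $A_n(v)\ge(1-v)\mathbb EZ$. The concave functions $A_n$ therefore converge pointwise to a finite concave function $A$.

Let $q_\infty$ be minus the right derivative of $A$. Comparing secant slopes shows that $q_n(v_n)\to q_\infty(v)$ whenever $v_n\to v\in(0,1)$ and $A$ is differentiable at $v$. Since $R_\infty$ is uniform,
$$
Z_n=q_n(R_n)\longrightarrow q_\infty(R_\infty)=:Z_\infty\qquad\text{almost surely}.
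$$
By (2) and Jensen's inequality, $\mathbb E(Z_n^2-t)_+\le\mathbb E(Z^2-t)_+$ for every $t\ge0$. Hence $(Z_n^2)$ is uniformly integrable, and the convergence also holds in $L^2$. Finally, $Z_\infty$ is a function of $R_\infty$, so it is independent of each $D_j$. ∎

### A.4 Proof of Theorem 3.3

For a nondecreasing $q\in L^2(0,1)$, put $\Lambda(q)=\int_0^1\log q'$, where $q'$ is the almost-everywhere derivative. Let $z(v)$ be the standard Gaussian quantile, and let $\omega(v)=\int_v^1z$, which is the Gaussian density at $z(v)$. Fubini's theorem and Cauchy–Schwarz give
$$
\int\omega q'\le\int\omega\,dq=\int qz\le\sqrt{\operatorname{Var}q(R_0)} .
$$
Since $\int\log\omega=-\frac12\log(2\pi e)$, the quantity $\Lambda(q)$ is well defined in $[-\infty,\infty)$. By Jensen's inequality,
$$
\operatorname{Var}q(R_0)\ge\frac{e^{2\Lambda(q)}}{2\pi e}.\tag{19}
$$

The map $F_{n,G}^{-1}$ sends Lebesgue measure to the law with density $F'_{n,G}$. For almost every $v$, both $q_n$ and $F_{n,G}$ are therefore differentiable at $x=F^{-1}_{n,G}(v)$, with $F_{n,G}'(x)>0$. At such points,
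$$
(q_n\circ F_{n,G}^{-1})'(v)=q_n'(x)/F_{n,G}'(x).
$$
Concavity of the logarithm, the identity $\sum_Gp_GF'_{n,G}=1$ and (7) give
$$
\Lambda(q_{n+1})\ge\sum_{G\in\mathcal G_{j_n}}p_G\int_0^1\big(\log q_n'-\log F_{n,G}'\big)F_{n,G}'=\Lambda(q_n)-i_n .\tag{20}
$$

**Part 2.** If $Z$ has a density, then $\Lambda(q_0)=\mathsf h(Z)$ and $I(D;R_0)=I(D;Z)$. By (20) and Proposition 2.1,
$$
\Lambda(q_n)\ge\mathsf h(Z)-I(D;Z)=\mathsf h(Z\mid D).
$$
Apply (19) and pass to the $L^2$ limit.

**Part 1.** Draw independent groups $G_k\in\mathcal G_{j_k}$ with probabilities $p_G$, and set
$$
T_n=F_{0,G_0}^{-1}\circ\cdots\circ F^{-1}_{n-1,G_{n-1}} .
$$
This is a random nondecreasing map of $(0,1)$ into itself, and (1) gives $q_n(v)=\mathbb E\,q_0(T_n(v))$. The functions $\tilde q_n=\mathbb E\,T_n$ satisfy the same recursion, starting from the identity. Thus (20) gives $\Lambda(\tilde q_n)\ge-H(D)$.

Fix $0<v<v'<1$ and put $\ell=v'-v$. Use Jensen's inequality on $[v,v']$ and $\log x\le x$ elsewhere. Since $\int\tilde q_n'\le1$,
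$$
-H(D)\le\ell\log\frac{\tilde q_n(v')-\tilde q_n(v)}{\ell}+1 .
$$
Hence $\mathbb E[T_n(v')-T_n(v)]\ge\beta:=\ell e^{-(1+H(D))/\ell}$. The difference lies in $[0,1]$, so it is at least $\beta/2$ with probability at least $\beta/2$.

If $Z$ is atomless, $q_0$ is strictly increasing. Its increments over intervals of length at least $\beta/2$ have a positive lower bound, because each such interval contains two points of a fixed finite grid. Thus $q_n(v')-q_n(v)$ has a positive lower bound independent of $n$. It follows that $q_\infty$ is strictly increasing and $Z_\infty$ is atomless.

Within a profile, every $Z_n$ is a nondecreasing function of $Z$. The limit therefore reverses no pair, and atomlessness excludes ties. ∎

### A.5 Proof of Theorem 4.1

**Monotonicity.** Fix $n\ge1$. Write $A=D_{j_n}$ and $B=D_{j_{n+1}}$, and index their groups by their values. Put $(U,V,W)=(R_n,R_{n+1},R_{n+2})$. Both $U$ and $W$ are independent of $B$, and $V$ is independent of $A$. In particular, $K_n=\delta_n$. Since $|V-U|\le K_n$ and $U$ is independent of $B$, we get $K_{n+1}\le K_n$.

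**A quadratic decrement.** Let $\alpha_n=\mathbb E(V-U)^2\le K_n^2$. Let $\Gamma_b$ be a primitive of $F^{-1}_{n+1,b}$. It is $p_*$-strongly convex, because $F_{n+1,b}$ is $1/p_*$-Lipschitz. Since $V=F^{-1}_{n+1,B}(W)$ almost surely,
$$
\Gamma_B(U)\ge\Gamma_B(W)+V(U-W)+\tfrac{p_*}{2}(U-W)^2 .
$$
The pairs $(B,U)$ and $(B,W)$ have the same law. Taking expectations gives
$$
\alpha_n-\alpha_{n+1}=2\,\mathbb E[V(W-U)]\ge p_*\,\mathbb E(W-U)^2 .\tag{21}
$$

**The key inequality.** We show that, whenever $K_n>0$,
$$
K_n\le C(i_n+i_{n+1})+C\,\frac{\alpha_n-\alpha_{n+1}}{K_n^2}.\tag{22}
$$
Put $\sigma=K_n/2$ and $\varepsilon=p_*\sigma$. For a set $T$ of values of $A$, write $p(T)=\mathbb P(A\in T)$, and define
$$
\Theta(u)=\max_T\Big\{\sum_{a\in T}p_a\Delta_{n,a}(u)-\sigma\,p(T)\big(1-p(T)\big)\Big\}.
$$
This function is Lipschitz, and $\Theta(0)=0$. Since $\sum_ap_a\Delta_{n,a}=0$, choosing a singleton or its complement gives $\max\Theta\ge p_*K_n/2$.

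Let $T_u$ be the first maximizer in a fixed ordering of the subsets. For almost every $u$,
$$
\Theta'(u)=\mathbb P(A\in T_u\mid U=u)-p(T_u).
$$
By Pinsker's inequality, $\int_0^1(\Theta')^2\le i_n/2$.

Put $v_u=u+\sigma(1-2p(T_u))$. Comparing $T_u$ with the sets obtained by deleting or adding one element gives
$$
u+\Delta_{n,a}(u)\ge v_u+\varepsilon\quad(a\in T_u),\qquad u+\Delta_{n,a}(u)\le v_u-\varepsilon\quad(a\notin T_u).
$$
Let $\tau_b(x)=x+\Delta_{n+1,b}(x)$. This map is nondecreasing on $\mathbb R$, and $W=\tau_B(V)$. Put $T_u'=\{b:\tau_b(v_u)\le u\}$. Let $\mathcal N$ be the event that exactly one of $A\in T_U$ and $B\in T'_U$ holds.

- If $A\in T_U$ and $B\notin T_U'$, then $\tau_B(V-\varepsilon)\ge\tau_B(v_U)>U$.
- If $A\notin T_U$ and $B\in T_U'$, then $\tau_B(V+\varepsilon)\le\tau_B(v_U)\le U$.

In both cases, $|W-U|\ge\varepsilon(1-g_{n+1}(V))$. So on $\mathcal N$, either $g_{n+1}(V)>1/2$ or $|W-U|\ge\varepsilon/2$. Markov's inequality, (17) and (21) give
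$$
\mathbb P(\mathcal N)\le Ci_{n+1}+C\,\frac{\alpha_n-\alpha_{n+1}}{K_n^2}.
$$

Let $\nu(u)=\mathbb P(\mathcal N\mid U=u)$ and $t(u)=\mathbb P(B\in T_u')-p(T_u)$. Since $U$ is independent of $B$,
$$
|\Theta'(u)-t(u)|\le\nu(u)\qquad\text{almost everywhere}.
$$
The values of $t$ lie in a finite set determined by the law of $D$. Thus either $t(u)=0$ or $|t(u)|\ge c_0$, where $c_0>0$ depends only on that law.

If $t(u)=0$ or $|\Theta'(u)|<c_0/2$, the last display implies $|\Theta'(u)|\le\nu(u)$. Otherwise, $|\Theta'(u)|\le2\Theta'(u)^2/c_0$. Consequently,
$$
\frac{p_*K_n}2\le\int_0^1|\Theta'|\le\mathbb P(\mathcal N)+\frac{i_n}{c_0},
$$
which proves (22).

**The upper bounds.** For $t>0$, the indices $n\ge1$ with $t/2<K_n\le t$ are consecutive. Sum (22) over them, using $\sum i_n\le H(D)$ and $\alpha_n\le t^2$. The right side sums to at most $C$, so there are at most $C/t$ such indices. Summing over dyadic ranges gives $\#\{n\ge1:K_n>t\}\le C/t$. Monotonicity now yields $K_n\le C/n$.

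By (21) and Cauchy–Schwarz,
$$
\sum_{k=N}^{2N-1}\|R_{k+2}-R_k\|_2\le\sqrt{N\alpha_N/p_*}\le CN^{-1/2}.
$$
Summing over $N=n,2n,4n,\dots$ gives $\|R_n-R_\infty\|_2\le Cn^{-1/2}$.

**The lower bound.** Put $\beta=1/(10n)$ and let $Z=R_0$ be uniform. Assign the profiles as follows.

| Range of $R_0$ | Profile |
|---|---|
| $(0,\ \beta)$ | $01$ |
| $(\beta,\ \beta+\frac12)$ | $00$ or $11$, with equal probability |
| $(\beta+\frac12,\ 2\beta+\frac12)$ | $10$ |
| $(2\beta+\frac12,\ 1)$ | $01$ or $10$, with equal probability |

Each profile has probability $1/4$. Write $\Phi_k(s,x)=\mathbb P(D=s,R_k\le x)$, and let
$$
I_k=\big(\beta+2k\beta,\ \beta+\tfrac12-2k\beta\big).
$$
We claim that for each $k\le n$ there is $b_k\in[0,\beta]$ such that, on $I_k$,
$$
\Phi_k(01,x)=\beta,\quad\Phi_k(10,x)=0,\quad\Phi_k(00,x)=\frac x2-b_k,\quad\Phi_k(11,x)=\frac x2-(\beta-b_k).
$$
This holds for $k=0$ with $b_0=\beta/2$.

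Suppose that it holds at time $k$. On $I_k$, the conditional distribution functions are $x\pm2(\beta-b_k)$ for $D_1=0,1$, and $x\mp2b_k$ for $D_2=0,1$. Either correction therefore acts on $I_k$ by translations of size at most $2\beta$. Since the correction maps are nondecreasing, the claimed form persists on $I_{k+1}$. Substitution gives $b_{k+1}=\beta$ after correcting $D_1$, and $b_{k+1}=0$ after correcting $D_2$.

The interval $I_n$ has length $1/10$, and $b_n\in\{0,\beta\}$. One attribute therefore has threshold disparity $2\beta$ on $I_n$, and $K_n\ge1/(5n)$. ∎
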